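# The Invisible Hand Revisited: Recovering a Unique Optimal Assignment at Low Temperature by Sorting and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Consider an N × N assignment problem, N ≥ 2, whose unique optimum beats every other assignment by at least Δ. Kosowsky and Yuille proved that at temperatures T < Δ/(2N log N) this optimum can be read off from the minimum of their effective energy by rounding. We give a short proof that sorts the indices and counts the entries in one block of a matrix. It uses no entropy, duality, or Birkhoff decomposition. It also applies away from the minimum, and so improves their time bound for steepest descent started at zero prices. A separate refinement shows that rounding at the minimum succeeds for T < Δ/(√2 N). For N ≥ 3, this threshold is optimal in the worst case up to a constant factor.*

**Keywords**—Assignment problem, Invisible hand algorithm, Entropic regularization, Doubly stochastic matrices, Steepest descent.

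## 1. INTRODUCTION

In the assignment problem, $N\ge2$ objects are to be handed out to $N$ persons, one each. Person $i$ values object $a$ at $A_{ia}\in\mathbf R$, and the task is to find the permutation $\sigma$ with the largest total benefit

$$B[\sigma]=\sum_{i=1}^N A_{i\sigma(i)}. \tag{1}$$

Classical solutions include the Hungarian method (Kuhn, 1955) and the auction algorithm (Bertsekas, 1981). Kosowsky and Yuille (1994), hereafter KY, introduced a continuous alternative, the *invisible hand algorithm*. At a temperature $T$, each person spreads one unit of demand over the objects, and prices move in proportion to excess demand. The main result of KY is their Theorem 7: if the optimum is unique and $T$ lies below an explicit threshold, then the equilibrium demands round to the optimal assignment.

The equilibrium is a Sinkhorn (1964) scaling, and it is now usually studied as the solution of an entropically penalized linear program. Exponential convergence as $T\to0$ was established by Cominetti and San Martín (1994), revisited for assignments by Sharify, Gaubert, and Grigori (2011), and made explicit by Weed (2018). The shortest earlier route to the KY theorem that we know combines a variational principle, an entropy bound, and the theorem of Birkhoff (1946).

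We show that none of these is needed. The large off-diagonal demands cannot form a cycle, so they can all be sorted to one side of the diagonal. Comparing $k$ columns with $k-1$ rows then forces the $k$th diagonal entry to be large.

In Section 2, we set up the algorithm and obtain the main theorem. In Section 3, we compare the argument with earlier ones and remove the logarithm from the threshold. In Section 4, we bound the convergence time. The proofs are in the appendices and rely on no cited result. The proof of the main theorem is Appendix 2, which uses nothing from the other appendices.

## 2. FORMULATION AND PROOF OF THE ROUNDING THEOREM

The first subsection defines the energy and checks that it has a minimum. The second bounds the demands at arbitrary prices and deduces the main theorem.

### 2.1. The P-Energy and Its Minimum

Fix $T=1/\beta>0$. For a price vector $P\in\mathbf R^N$, the *P-Energy* and the *demand matrix* are

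$$E[P]=T\sum_i\log\sum_a e^{\beta(A_{ia}-P_a)}+\sum_aP_a,\qquad S_{ia}=\frac{e^{\beta(A_{ia}-P_a)}}{\sum_b e^{\beta(A_{ib}-P_b)}}. \tag{2}$$

The entries of $S=S(P)$ lie in $(0,1)$, and each row sums to one. The algorithm is the steepest descent

$$\frac{dP_a}{dt}=-\frac{\partial E}{\partial P_a}=\sum_iS_{ia}-1. \tag{3}$$

We measure the distance from equilibrium by the *imbalance*

$$\varepsilon=\varepsilon(P)=\sum_a\Big|\sum_iS_{ia}-1\Big|=\|\nabla E[P]\|_1. \tag{4}$$

It vanishes at any minimum of $E$. By its definition, any $m$ columns of $S$ have a total between $m-\varepsilon$ and $m+\varepsilon$.

The following facts are due to KY, and we reprove them for completeness.

**THEOREM 1.** *For every benefit matrix and every $T>0$, the P-Energy attains its minimum. The minimizer is unique up to adding a constant to all prices, and every trajectory of eqn (3) converges to a minimizer.*

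*Proof.* See Appendix 1. ■

### 2.2. Bounds on the Demand Matrix

From now on we assume that the optimal assignment is unique, and we let $\Delta>0$ be its lead over the second best. We number the objects so that the optimum is the identity. Thus $B[\sigma]\le B[\mathrm{id}]-\Delta$ for all $\sigma\ne\mathrm{id}$, and the optimal permutation matrix is $I$. Put

$$\theta=e^{-\Delta/(NT)}<1. \tag{5}$$

Because the rows of $S$ sum to one, $\max_{i,a}|S_{ia}-I_{ia}|=\max_k(1-S_{kk})$. It is therefore enough to bound the diagonal.

**THEOREM 2.** *Assume a unique optimum with gap $\Delta$, numbered as above. For all $T>0$, all prices $P$, and all $k$,*

$$1-S_{kk}\le\frac{N^2}{3}\,\theta+\varepsilon. \tag{6}$$

*Proof.* See Appendix 2. ■

The proof has an economic reading. Persons can be lined up, each beside his or her optimal object, so that nobody demands more than $\theta$ of any earlier object. At equilibrium the first $k$ objects attract $k$ units of demand, and the first $k-1$ persons account for at most $k-1$ of them. Nearly all of the remaining unit must be the demand of person $k$ for object $k$.

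Following KY, we call a square matrix *strictly row dominant* if each row has a unique largest entry and these entries lie in different columns. We can now state the main theorem. The case of a minimizer is Theorem 7 of KY, with the same constant.

**THEOREM 3.** *Assume a unique optimum with gap $\Delta$, and let*

$$T<\frac{\Delta}{2N\log N}. \tag{7}$$

*Let $P$ minimize the P-Energy or, more generally, satisfy $\varepsilon(P)\le1/6$. Then rounding each entry of $S(P)$ to the nearest integer gives the optimal permutation matrix. Moreover, $\{A_{ia}-P_a\}$ is strictly row dominant, and its row maxima form the optimal assignment.*

*For integer benefits, condition (7) holds whenever $T<1/(2N\log N)$.*

*Proof.* See Appendix 2. ■

## 3. COMPARISON TO OTHER PROOFS

### 3.1. The Entropy Argument

KY write the P-Energy in terms of an entropy, identify its zero temperature limit with the dual of the assignment problem, and integrate its derivative in $T$. They then apply Birkhoff's theorem. Later work shortens the first part (Altschuler, Weed, & Rigollet, 2017; Weed, 2018, Proposition 1; see also Shen & Zhu, 2026, Section 3.3). The resulting proof has three steps.

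1. Show that the equilibrium matrix maximizes benefit plus $T$ times entropy among all doubly stochastic matrices.
2. Bound the entropy by $N\log N$, so that the loss of benefit is at most $TN\log N$.
3. Use Birkhoff's theorem to write the matrix as a mixture of permutations. The nonoptimal ones then have total weight at most $TN\log N/\Delta$.

The third step carries the combinatorics. The usual proof of Birkhoff's theorem starts with a comparison of row and column totals, continues with Hall's marriage theorem, and ends with an induction. Our argument needs only such a comparison of totals, together with the fact that an acyclic graph can be sorted. It has no counterpart to steps 1 and 2.

Steps 1 and 3 also require exact column sums, and KY treat approximate minima by a separate estimate, their Theorem 9. In our count, inexact column sums simply add the term $\varepsilon$.

### 3.2. Sources of the Two Ingredients

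Both ingredients of the proof are familiar. The cancellation of prices around a cycle is standard in matrix scaling. Bernton, Ghosal, and Nutz (2022) develop it under the name *cyclical invariance*, and Weed (2018, Theorem 2) uses it for a lower bound. The closest argument is that of Sharify et al. (2011, Section 3.3). They use the cancellation to show that nonoptimal permutations have vanishing weight as $T\to0$, and then invoke Birkhoff's theorem in the limit.

The block count is the easy direction of the Frobenius–König theorem. Linial, Samorodnitsky, and Wigderson (2000) use a count of this kind for nearly doubly stochastic matrices. Our contribution is to join the two ingredients by sorting, at a fixed positive temperature.

The exponential rate in eqn (6) is not new. At equilibrium, the entropy analysis of Weed (2018) gives an error of at most $eN\theta$, which has a better prefactor for large $N$.

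### 3.3. Removing the Logarithm

The main theorem does not depend on this subsection. Here we choose the block more carefully, using shortest path distances and an average over radii. This device is borrowed from the region growing method for graph cuts (Seymour, 1995; Leighton & Rao, 1999).

**THEOREM 4.** *Assume a unique optimum with gap $\Delta$, numbered as above. For all $T>0$, all prices $P$, and all $k$,*

$$1-S_{kk}\le\Big(\frac{NT}{\Delta}\Big)^2+\varepsilon. \tag{8}$$

*If $P$ minimizes the P-Energy, then:*

1. *the rounding and row dominance conclusions of Theorem 3 hold whenever $T<\Delta/(\sqrt2\,N)$;*
2. *$\max_{i,a}|S_{ia}-I_{ia}|\le TN\log N/\Delta$ for every $T>0$.*

*Proof.* See Appendix 3. ■

The second statement is Theorem 6 of KY, their last step toward the main theorem. The first improves condition (7) for $N\ge3$. We have not found this logarithm-free threshold in the literature.

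The order $\Delta/N$ cannot be improved. Weed (2018, Theorem 2) gives a lower bound of this order for the loss of benefit, and a similar example works for rounding. Take

$$A_{ia}=-\frac{\Delta}{N}\,\big((a-i)\bmod N\big), \tag{9}$$

with residues in $\{0,\dots,N-1\}$. The residues along any permutation add up to a multiple of $N$. This sum is $0$ only for the identity and is $N$ for a transposition, so the gap is exactly $\Delta$. The matrix $S(0)$ is circulant, so its columns sum to one and $P=0$ is the minimizer. Its largest entries are

$$S_{kk}=\frac1{1+\theta+\dots+\theta^{N-1}}. \tag{10}$$

If $N\ge3$ and $T\ge3\Delta/N$, then $\theta>2/3$ and $S_{kk}<1/2$. Rounding then returns the zero matrix.

## 4. BOUNDS ON THE CONVERGENCE TIME

Theorem 3 tolerates a constant imbalance, so the descent can be stopped early. Write $R=\max_{i,a}A_{ia}-\min_{i,a}A_{ia}$.

**THEOREM 5.** *Assume a unique optimum with gap $\Delta$, and let $T<\Delta/(2N\log N)$. The conclusions of Theorem 3 hold whenever $\|\nabla E[P]\|_2\le1/(6\sqrt N)$. Along the trajectory of eqn (3) with $P(0)=0$, they hold at every time*

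$$t\ge36N^2R. \tag{11}$$

*Proof.* See Appendix 4. ■

This contains Theorem 10 of KY. That theorem requires $T<\Delta/(64N^2\log^2N)$ and a gradient of norm below $1/(64N^2\log N)$, and its time bound is $4096N^5\log^2N\,(T\log N+R)$. In both results, $t$ is the time variable of the differential equation and not an operation count.

## 5. CONCLUSION

When the optimal assignment is unique, the low temperature guarantee for the invisible hand algorithm follows from two observations. Large off-diagonal demands form no cycle, and $k-1$ persons cannot absorb the supply of $k$ objects. The same count applies at approximate equilibria and gives a shorter time bound. With a better choice of block, it shows that for $N\ge3$ the worst-case threshold for rounding at equilibrium lies between $\Delta/(\sqrt2\,N)$ and $3\Delta/N$. We have not determined the exact constant.

## APPENDIX 1

*Proof of Theorem 1.* Adding a constant to all prices changes neither $E$ nor $S$, and eqn (3) preserves $\sum_aP_a$. We may therefore work on the hyperplane $\sum_aP_a=0$. There

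$$E[P]\ge\sum_i\max_a(A_{ia}-P_a)\ge N\big(\min_{i,a}A_{ia}-\min_aP_a\big),$$

which tends to infinity with $\|P\|_2$. So the sublevel sets are compact and the minimum is attained. The Hessian $H$ of $E$ satisfies

$$x^{\mathsf T}Hx=\beta\sum_{i,a}S_{ia}\Big(x_a-\sum_bS_{ib}x_b\Big)^2,$$

which is positive unless $x$ is constant. Hence $E$ is strictly convex on the hyperplane, and the minimizer is its only critical point there.

The right side of eqn (3) is smooth and bounded, so trajectories exist for all time. Along them,

$$\frac{dE}{dt}=-\|\nabla E\|_2^2,\qquad\frac{d}{dt}\|\nabla E\|_2^2=-2\,\nabla E^{\mathsf T}H\,\nabla E\le0.$$

It follows that

$$t\,\|\nabla E[P(t)]\|_2^2\le E[P(0)]-\min E. \tag{A.1}$$

Thus the trajectory stays in a compact sublevel set and its gradient tends to zero. Its only possible limit point is the minimizer. ■

## APPENDIX 2

*Proof of Theorem 2.*

**Sort.** Let $\sigma$ permute a set $C$ of at least two indices cyclically and fix the rest. We have $S_{ia}/S_{ii}=e^{\beta(A_{ia}-A_{ii}+P_i-P_a)}$, and the prices cancel around the cycle. Since $S_{ii}\le1$,

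$$\prod_{i\in C}S_{i\sigma(i)}\le\prod_{i\in C}\frac{S_{i\sigma(i)}}{S_{ii}}=e^{\beta(B[\sigma]-B[\mathrm{id}])}\le e^{-\beta\Delta}=\theta^N. \tag{A.2}$$

Draw an arrow $i\to a$ whenever $i\ne a$ and $S_{ia}>\theta$. The arrows contain no cycle, because its product would exceed $\theta^{|C|}\ge\theta^N$. So some index has no incoming arrow. Put it first, delete it, and repeat. After persons and objects are both renumbered in this order,

$$S_{ia}\le\theta\quad\text{whenever }i>a.$$

**Count.** The first $k$ columns of $S$ total at least $k-\varepsilon$, and the first $k-1$ rows total $k-1$. Hence the block $\{(i,a):a\le k\le i\}$ totals at least $1-\varepsilon$. It has $k(N+1-k)\le(N+1)^2/4$ entries, and all of them except $S_{kk}$ are at most $\theta$. Therefore

$$1-\varepsilon\le S_{kk}+\Big(\frac{(N+1)^2}{4}-1\Big)\theta\le S_{kk}+\frac{N^2}{3}\,\theta,$$

where the last inequality is equivalent to $(N-3)^2\ge0$. ■

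*Proof of Theorem 3.* Condition (7) says that $\theta<1/N^2$. So eqn (6) gives $S_{kk}>1-\frac13-\frac16=\frac12$ for every $k$. The other entries of row $k$ are then below $\frac12$, and $S$ rounds to $I$. By eqn (2), $S_{kk}>S_{ka}$ means that $A_{kk}-P_k>A_{ka}-P_a$, which is the row dominance. For integer benefits, $\Delta\ge1$. ■

## APPENDIX 3

*Proof of Theorem 4.* Fix $k$ and put $D=\beta\Delta$. In the complete directed graph on the indices, give the arc $i\to a$ the positive length $-\log S_{ia}$. By eqn (A.2), every cycle has length at least $D$.

Let $y_i$ be the distance from $k$ to $i$, so that $y_k=0$. Set $z_a=y_a$ for $a\ne k$, and $z_k=D$. Then

$$S_{ia}\le e^{y_i-z_a}\quad\text{for all }(i,a)\ne(k,k). \tag{A.3}$$

For $a\ne k$, this is the triangle inequality (or just $S_{aa}\le1$ if $i=a$). For $a=k$, it holds because the arc $i\to k$ closes a shortest path from $k$ to $i$ into a cycle.

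For $0<s<D$, let $U=\{i:y_i<s\}$ and $V=\{a:z_a\ge s\}$. Both sets contain $k$, and the complement of $V$ is $U\setminus\{k\}$. The rows in $U$ total $|U|$, while the columns outside $V$ total at most $|U|-1+\varepsilon$. Hence the block $U\times V$ totals at least $1-\varepsilon$. By eqn (A.3),

$$1-\varepsilon-S_{kk}\le F(s)\,G(s),\qquad F(s)=\sum_{i:\,y_i<s}e^{y_i-s},\quad G(s)=\sum_{a:\,z_a\ge s}e^{s-z_a}.$$

Each index contributes at most $1$ to the integral of $F$ over $(0,D)$, and at most $1$ to that of $G$. So some $s\in(0,D)$ has $F(s)+G(s)\le2N/D$. For this $s$ we get $F(s)G(s)\le(N/D)^2$, which proves eqn (8).

Now let $P$ be a minimizer, so that $\varepsilon=0$, and put $u=NT/\Delta$. If $u<1/\sqrt2$, then $S_{kk}>\frac12$ for all $k$, and statement 1 follows as in the proof of Theorem 3.

For statement 2 with $N\ge3$, we have $1-S_{kk}\le\min(1,u^2)\le u\le u\log N$. For $N=2$, Theorem 2 gives $1-S_{kk}\le\frac43e^{-1/u}\le\frac{4}{3e}u<u\log2$. ■

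## APPENDIX 4

*Proof of Theorem 5.* The first claim follows from Theorem 3, because $\varepsilon\le\sqrt N\,\|\nabla E\|_2$.

For the second, note that $E[0]\le NT\log N+N\max_{i,a}A_{ia}$. The arithmetic–geometric mean inequality gives $\log\sum_ae^{x_a}\ge\log N+\frac1N\sum_ax_a$. Applying this to each row in eqn (2), we obtain

$$E[P]\ge NT\log N+N\min_{i,a}A_{ia}\quad\text{for all }P.$$

Hence $E[0]-\min E\le NR$. By eqn (A.1),

$$\varepsilon(P(t))^2\le N\,\|\nabla E[P(t)]\|_2^2\le\frac{N^2R}{t}.$$

This is at most $1/36$ for $t\ge36N^2R$, and Theorem 3 applies. ■
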